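# Long time behavior of the cell approximation for nonlinear filtering

Claude

*Autonomous unpublished manuscript*

**Abstract:** For systems with noise–free state equation, the cell approximation of the filter weights each transported cell by the maximum of the likelihood over that cell. It was designed to avoid the inconsistency of the particle approximation at small noise. We determine its long time behavior when the observed dynamics is a nonlinear expanding map of the circle. For cells of size $H$, there is a sharp transition after $\tau\log(1/H)$ observations: the total variation error tends to 0 before this time and to 1 after it. The constant $\tau$ is strictly smaller than the inverse Lyapunov exponent, so the failure occurs while the particle approximation is still accurate. After the transition, and along a set of uniform meshes of density one, the approximation converges to an explicit measure which is singular with respect to the a posteriori distribution.

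**Key-words:** Nonlinear filtering, cell approximation, expanding map, random Gibbs measure, ratio limit theorem.

## 1 Introduction

We work with the partially observed system

$$\dot X_t=b(X_t)\ ,\qquad z_k=h(X_k)+v_k\ ,\quad k=1,2,\dots \tag{1}$$

Here $X_0$ has distribution $\mu_0(dx)=p_0(x)\,dx$, and the $v_k$ are independent $N(0,R)$ variables, independent of $X_0$. Let $T$ be the time–one map of the flow, $\mathcal Z_k=\sigma(z_1,\dots,z_k)$, and $\Psi_k(x)=\exp\{-\frac12\|z_k-h(x)\|^2_{R^{-1}}\}$.

Divide the support of $\mu_0$ into cells $B^i$ of size at most $H$, choose points $x_0^i\in B^i$, and set $B_k^i=T^kB^i$. Campillo–Cérou–Le Gland–Rakotozafy [2] study two recursions, which can be read as approximations of $\mu_k^i=P(X_k\in B_k^i\mid\mathcal Z_k)$. We start both from $\mu_0(B^i)$, and $c_k$ denotes a normalizing factor.

*Particle approximation:*
$$a_k^i=c_k\,\Psi_k(T^kx_0^i)\,a_{k-1}^i\ . \tag{2}$$

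*Cell approximation:*
$$\bar\mu_k^i=c_k\,\Big(\max_{B_k^i}\Psi_k\Big)\,\bar\mu_{k-1}^i\ . \tag{3}$$

In the second scheme, whose principle is attributed in [2] to James–Le Gland, the approximate density $\bar p_k$ spreads the mass $\bar\mu_k^i$ uniformly over $B_k^i$. The report [2] gives error estimates in terms of $H$. It also shows that (3) is consistent as $R\to0$, whereas (2) need not be. The long time asymptotics is singled out there as a harder problem.

We ask **for how long the cell approximation remains correct, and what it computes afterwards.**

The long time behavior of the exact filter has been studied by Cérou [3] and, for chaotic dynamics, by Bröcker–Del Magno [1] and Oljača–Kuna–Bröcker [13]. Lalley [11] showed that Gaussian noise prevents the recovery of a hyperbolic orbit. McGoff–Mukherjee–Nobel [12] applied the thermodynamic formalism to posterior distributions. We know of no long time result for the recursion (3).

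We answer the question when $T$ induces a nonlinear expanding map of the circle and $h$ is periodic. Once a cell covers a whole period, it receives the largest possible factor in (3), whatever is observed. The scheme therefore rewards cells which are stretched unusually fast, and the problem is to weigh this reward against their rarity.

In Section 2, we construct the measures

$$\pi_t(dx)=\lim_{n\to\infty}\ c_n\,\big[(T^n)'(x)\big]^t\ \prod_{l=1}^n\Psi_l(T^lx)\ p_0(x)\,dx\ , \tag{4}$$

among which $\pi_0$ is the conditional distribution of $X_0$ given all the observations. We also introduce a deterministic pressure function $F$, its zero $\beta>0$, and the constant $\tau=\beta/|F(0)|$.

Section 3 contains the error estimates. Its conclusions are these:

(i) The cell approximation is asymptotically exact before time $\tau\log(1/H)$, and asymptotically singular with respect to the exact filter after that time, see Theorem 3.1.

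(ii) The particle approximation is accurate at least until time $\lambda^{-1}\log(1/H)$, where $\lambda$ is the Lyapunov exponent, see Proposition 3.4. Since $\tau<1/\lambda$, the cell approximation fails first, at every noise level.

Section 4 describes the situation after the transition:

(i) The cell approximation converges to $\pi_\beta$ instead of $\pi_0$, along a set of uniform meshes of density one, see Theorem 4.1.

(ii) The exponent $\beta$ does not vanish with the noise. If $h$ is an embedding, it tends to $1+1/(2\lambda)$, see Proposition 4.4.

The measures (4) are random Gibbs measures in the sense of Kifer [7], and $F(\beta)=0$ is a random Bowen equation, see Kifer [8]. The limit theorem rests on a ratio form, in a random environment, of the renewal theorem of Lalley [10]. The quenched local limit theorem of Dragičević–Froyland–González-Tokman–Vaienti [5] is not sufficient here: our potentials are not uniformly bounded, and we must compare probabilities which are only known to be of size $e^{-o(n)}$. We adapt instead the exchange of patterns used by Kesten [6] for self–avoiding walks.

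## 2 Problem setting

From now on the state is scalar, and the observations depend only on its phase in $\mathbb T=\mathbb R/\mathbb Z$.

**Hypothesis 2.1**

(i) *The map $T$ is $C^2$, with $T(0)=0$, $T'>1$, and $T(x+1)=T(x)+D$ for an integer $D\ge2$.*

(ii) *The induced map of $\mathbb T$ has two periodic orbits with different Lyapunov exponents.*

(iii) *The function $h$, possibly vector valued, is Lipschitz, 1–periodic and not constant, and $R$ is non singular.*

(iv) *$X_0\in[0,1]$, and $p_0$ is a continuous positive function on $\mathbb T$.*

An example is $T(x)=3x+a\sin2\pi x$ with $0<a<1/\pi$: the fixed points $0$ and $1/2$ on $\mathbb T$ have multipliers $3\pm2\pi a$.

Every smooth $T$ satisfying (i) comes from an equation (1). Indeed, by the linearization theorem of Sternberg [14], extended globally by iteration, there is a smooth diffeomorphism $\Phi$ of $\mathbb R$ with $T(\Phi(u))=\Phi(T'(0)u)$. One then takes $b(\Phi(u))=u\,\Phi'(u)\log T'(0)$.

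The cells are closed intervals with disjoint interiors, whose union is $[0,1]$. Their lengths lie in $[c_0H,H]$, for a fixed $c_0>0$.

### 2.1 Distortion and coding

Let $\chi>0$ and $\chi_+$ be the minimum and maximum of $\log T'$. Define

$$S_n=\log(T^n)'\ ,\qquad \psi_l=\frac{\Psi_l}{\max\Psi_l}\ ,\qquad \Pi_n(x)=\prod_{l=1}^n\psi_l(T^lx)\ ,\qquad Z_n(t)=\int_0^1\Pi_n\,e^{tS_n}\,dx\ .$$

A $C^2$ expanding circle map has a mixing invariant probability with a continuous positive density, see Krzyżewski–Szlenk [9]. Hence $S_n/n$ converges almost everywhere to a constant $\lambda$. If $p_0$ is this invariant density, then $(X_k \bmod 1,z_k)$ is stationary and ergodic. Almost sure statements carry over to any $p_0$ by absolute continuity.

The function $\log\psi_l$ has Lipschitz constant at most $\kappa_l=C(1+|v_l|)$. In particular $-\kappa_l\le\log\psi_l\le0$. Set $K_n=1+\sum_{l=1}^n\kappa_le^{-\chi(n-l)}$. Since $T^{-1}$ contracts by the factor $e^{-\chi}$, we have for $x,x'\in\mathbb R$

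$$|S_n(x)-S_n(x')|\le C\,|T^nx-T^nx'|\ ,\qquad |\log\Pi_n(x)-\log\Pi_n(x')|\le K_n\,|T^nx-T^nx'|\ . \tag{5}$$

The sequence $K_n$ is dominated by a stationary moving average of i.i.d. variables. Let $K$ be four times the mean of that average. Given $q\ge1$, we call the block of times $\{p+1,\dots,p+q\}$ *regular* if $q$ divides $p$ and $K_p,K_{p+q}\le K$. The Gaussian tail bound, Markov's inequality and the ergodic theorem show that, almost surely:

**(R1)** $\kappa_n\le K_n=O(\sqrt{\log n})$.

**(R2)** For every $q$ and all large $n$, the set $\{1,\dots,n\}$ contains at least $n/(3q)$ regular blocks.

Below, the terms $o(\cdot)$ and $O(\cdot)$ may depend on the realization, but they are uniform in the space variables.

For $t\in\mathbb R$ and $y\in\mathbb T$, define

$$w_n^t=\Pi_n\,e^{(t-1)S_n}\ ,\qquad L_n^t(y)=\sum_{T^nx=y}w_n^t(x)\ ,\qquad \gamma_n^{t,y}=\frac1{L_n^t(y)}\sum_{T^nx=y}w_n^t(x)\,\delta_x\ ,$$

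where the sums run over the $D^n$ preimages in $\mathbb T$. A change of variables gives

$$\int_0^1f\,\Pi_n\,e^{tS_n}\,dx=\int_0^1L_n^t(y)\,\gamma_n^{t,y}(f)\,dy\ . \tag{6}$$

Let $g_j(y)=T^{-1}(y+j)$ for $0\le j<D$ and $y\in[0,1]$. The preimages of $y\in[0,1)$ are the points $x=g_{\omega_1}\cdots g_{\omega_n}y$, and we call the $\omega_l$ the digits of $x$. The phase of $T^lx$ is $x_l=g_{\omega_{l+1}}\cdots g_{\omega_n}y$. We shall use two properties of this coding.

*Change of endpoint.* By (5), changing $y$ while keeping the digits changes $S_n$ by at most $C$, and $\log w_n^t$ by at most $CK_n$. In particular $L_n^t(y)=e^{O(K_n)}Z_n(t)$.

*Change of a regular block.* Rewriting the digits of a regular block leaves $x_l$ fixed for $l\ge p+q$, and moves it by at most $e^{-\chi(p-l)}$ for $l\le p$. In between, $\kappa_l\le Ke^{\chi q}$. So $\log w_n^t$ changes by at most a constant $C_{q,t}$. Consequently, for every word of length $q$,

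$$\gamma_n^{t,y}\big(\text{the block reads this word}\ \big|\ \text{all other digits}\big)\ge c_{q,t}>0\ . \tag{7}$$

### 2.2 Tilted a posteriori distributions

The next statement is of a standard type, see [7]. We include a short proof.

**Proposition 2.2 (Pressure and Gibbs measures)** *Almost surely, the following holds for every $t$.*

(i) *The limit $F(t)=\lim n^{-1}\log Z_n(t)$ exists. The function $F$ is deterministic and convex, with slopes in $[\chi,\chi_+]$.*

(ii) *There is a unique probability $\nu_t$ on $\mathbb T$ such that, for all $n$ and all continuous $f$,*
$$\nu_t(f)=\int\gamma_n^{t,T^nx}(f)\ \nu_t(dx)\ . \tag{8}$$
*It has no atoms, and it is the weak limit of $Z_n(t)^{-1}\,\Pi_ne^{tS_n}\,dx$.*

Thus the limit (4) exists, and $\pi_t=p_0\nu_t/\nu_t(p_0)$. By martingale convergence, $\pi_0=P(X_0\in\cdot\mid\mathcal Z_\infty)$.

**Proof** The sequence $\log\max_yL_n^t(y)$ is subadditive over the shift of the observations. Kingman's theorem and (R1) give the limit for rational $t$. The functions $n^{-1}\log Z_n$ are convex with slopes in $[\chi,\chi_+]$, which gives the rest of (i).

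By (6), the measure $\Pi_Ne^{tS_N}dx$ satisfies (8) for $n\le N$. Since $y\mapsto\gamma_n^{t,y}(f)$ is continuous, every limit point of the normalized measures solves (8).

Let $f>0$ be continuous, and take $n$ large with $K_n\le K$. A change of endpoint gives $\gamma_n^{t,y}(f)\ge c\,\gamma_n^{t,y'}(f)$ for all $y,y'$, with $c\in(0,1)$ independent of $f$. So any two solutions satisfy $\nu\ge c\nu'$. Then $(\nu-c\nu')/(1-c)$ is again a solution. Iterating, we get $\nu\ge\nu'$, hence $\nu=\nu'$.

Finally, (7) and (R2) with $q=1$ show that the atoms of $\gamma_n^{t,y}$ have mass at most $e^{-cn}$. By (8), $\nu_t$ has no atoms. □

### 2.3 Critical constants

**Proposition 2.3** *The function $F$ is strictly convex, and $F(0)<0$. Define $\beta>0$ and $\tau>0$ by*

$$F(\beta)=0\ ,\qquad \tau=\frac{\beta}{|F(0)|}\ .$$

*Then $\tau<1/\lambda$, and almost surely $\pi_\beta$ and $\pi_0$ are mutually singular.*

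The following lemma is the main tool, both here and in Section 4. It says that the law of $S_n$ is nearly invariant under bounded translations, with a small relative error, down to exponentially small probabilities.

**Lemma 2.4 (Ratio estimate)** *Almost surely, for all $t,u\in\mathbb R$ and $\varepsilon>0$, there is $c>0$ with the following property. Let $n$ be large enough, let $y\in\mathbb T$, and let $\varphi,\varphi^*\ge0$ be functions on the preimages of $y$ such that*

$$\varphi(x)\le\varphi^*(x')\quad\text{whenever}\quad |x-x'|\le\varepsilon\ \text{ and }\ |S_n(x')-S_n(x)-u|\le\varepsilon\ .$$

*Then*
$$\gamma_n^{t,y}(\varphi)\le e^\varepsilon\,\gamma_n^{t,y}(\varphi^*)+e^{-cn}\max\varphi\ .$$

**Proof** Fix $t$, and write $\gamma=\gamma_n^{t,y}$. Let $\mathcal U$ be the set of those $u$ for which the statement holds for every $\varepsilon$.

This set is stable under addition. Indeed, for $u=u_1+u_2$ one applies the statement twice, with $\varepsilon/2$ and with the intermediate function

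$$\varphi_1(x')=\max\{\varphi(x)\ :\ |x-x'|\le\varepsilon/2\ ,\ |S_n(x')-S_n(x)-u_1|\le\varepsilon/2\}\ ,$$

where $\max\emptyset=0$. It is therefore enough to find a nontrivial interval $I$ with $I\cup(-I)\subset\mathcal U$.

*Step 1: an interval of increments.* This step is a version of the non–integrability condition of Dolgopyat [4]. On $[0,1]$, define the Lipschitz functions

$$U(y)=\sum_{i\ge1}\big[\log T'(g_0^iy)-\log T'(0)\big]\ ,\qquad V=\log T'+U\ ,\qquad u_j=V\circ g_j-V\circ g_0\ .$$

Note that $U(0)=0$ and $V\circ g_0=\log T'(0)+U$.

Suppose that every $u_j$ is constant. From $g_j(1)=g_{j+1}(0)$ we get $u_{j+1}-u_j=U(1)$. From $g_{D-1}(1)=1$ and $T'(1)=T'(0)$ we get $u_{D-1}=0=u_0$. So $U(1)=0$, and all the $u_j$ vanish. This means that $\log T'=\log T'(0)+U\circ T-U$ on $\mathbb T$, which contradicts Hypothesis 2.1(ii).

Hence the range of some $u_j$ on $[0,1)$ is a nontrivial interval $I$. Fix $u=u_j(y_0)\in I$.

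*Step 2: two words.* Let $\omega$ be the word formed by the first $\ell$ digits of $y_0$. Consider the words $\mathsf A=0^\ell0\,\omega$ and $\mathsf A'=0^\ell j\,\omega$, of length $q=2\ell+1$. For a regular block $\{p+1,\dots,p+q\}\subset\{1,\dots,n\}$, let $A_p$ and $A_p'$ be the events that it reads $\mathsf A$ and $\mathsf A'$. Let $\sigma_p:A_p'\to A_p$ be the bijection which rewrites this block.

The map $\sigma_p$ fixes $x_l$ for $l\ge p+\ell+1$, and moves $x_l$ by at most $e^{-\chi(p-l+\ell)}$ for $l\le p$. Moreover $|x_{p+\ell+1}-y_0|\le e^{-\chi\ell}$ on $A_p'$. The terms of $S_n(x)-S_n(\sigma_px)$ with $p\le l\le p+\ell$ form a partial sum of the series defining $u_j(x_{p+\ell+1})$. Therefore, on $A_p'$,

$$|x-\sigma_px|\le e^{-\chi\ell}\ ,\qquad |S_n(x)-S_n(\sigma_px)-u|\le Ce^{-\chi\ell}\ .$$

Let $r_p=(w_n^t\circ\sigma_p)/w_n^t$, and let $\tilde r_p$ be the same ratio with only the factors of index $l\ge p$ retained. Then $\tilde r_p$ is measurable with respect to $\mathcal F_p=\sigma(\omega_l,\ l>p)$. Since $K_p\le K$, we have $|\log(r_p/\tilde r_p)|\le Ce^{-\chi\ell}$.

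These constants $C$ do not depend on $\ell$. We fix $\ell$ so that the three errors are at most $\delta=\varepsilon/3$.

*Step 3: exchange.* Summing over regular blocks, set

$$N=\sum_p\mathbf 1_{A_p}\ ,\qquad N'=\sum_pr_p\,\mathbf 1_{A_p'}\ .$$

By the definition of $r_p$ and by (7),

$$\gamma(r_p\mathbf 1_{A_p'}\mid\mathcal F_{p+q})=\gamma(A_p\mid\mathcal F_{p+q})\ge c_{q,t}\ .$$

In particular, the bounded $\mathcal F_p$–measurable variable $e^{-\delta}\tilde r_p\mathbf 1_{A_p'}-\mathbf 1_{A_p}$ has nonpositive conditional mean given $\mathcal F_{p+q}$.

Apply the Azuma–Hoeffding inequality to these variables and to the $\mathbf 1_{A_p}$, in decreasing order of $p$. By (R2), outside a set of $\gamma$–probability at most $e^{-c'n}$ we have

$$N\ge c_1n\qquad\text{and}\qquad e^{-2\delta}N'\le N+\delta c_1n\ ,$$

and hence $N'\le e^\varepsilon N$. Since $N\circ\sigma_p=N+1$ on $A_p'$,

$$\gamma(\varphi\,\mathbf 1_{N\ge1})=\sum_p\gamma\Big(\mathbf 1_{A_p}\frac\varphi N\Big)=\sum_p\gamma\Big(\mathbf 1_{A_p'}\,r_p\,\frac{\varphi\circ\sigma_p}{N+1}\Big)\le\gamma\Big(\min(\varphi^*,\max\varphi)\,\frac{N'}{N+1}\Big)\ .$$

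As $N'\le Cn$ everywhere, the statement follows for any $c<c'$. Thus $u\in\mathcal U$. Exchanging the two words gives $-u\in\mathcal U$. □

**Proof of Proposition 2.3** We repeatedly use the identity

$$\gamma_n^{t,y}(e^{\rho S_n})=L_n^{t+\rho}(y)/L_n^t(y)=e^{n[F(t+\rho)-F(t)]+o(n)}\ . \tag{9}$$

Suppose that $F$ is affine on $[t,t+2\rho]$, with slope $a$ and $\rho>0$. Then $\Gamma_n:=\gamma_n^{t,y}(e^{\rho S_n})=e^{a\rho n+o(n)}$. Choose $0<\varepsilon<\rho(1-\varepsilon)$, and let $c$ be given by Lemma 2.4 for $u=1$. Set $\delta=c/(2\rho)$ and

$$\varphi=e^{\rho S_n}\mathbf 1_{S_n\le(a+\delta)n}\ ,\qquad \varphi^*=e^{-\rho(1-\varepsilon)}e^{\rho S_n}\ .$$

We have $e^{-cn}\max\varphi=o(\Gamma_n)$, and also

$$\Gamma_n-\gamma_n^{t,y}(\varphi)\le e^{-\rho(a+\delta)n}\,\gamma_n^{t,y}(e^{2\rho S_n})=o(\Gamma_n)\ .$$

The lemma then gives $1\le e^{\varepsilon-\rho(1-\varepsilon)}$, which is false. So $F$ is strictly convex.

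By the ergodic theorem, $n^{-1}\log\Pi_n(X_0)\to-\alpha$, where $\alpha$ is the stationary mean of $-\log\psi_1(X_1)$. We have $\alpha>0$, since $h$ is not constant and the noise has full support. The Bayes formula gives

$$P\big(\Pi_n(X_0)\le e^{-\alpha n/2}\mid\mathcal Z_n\big)\le Ce^{-\alpha n/2}/Z_n(0)\ .$$

The left side tends to 1 in probability, so $F(0)<0$.

The chord of $F$ over $[0,\beta]$ has slope $1/\tau$. By strict convexity we can choose $\lambda_1$ such that

$$\frac{F(\beta/2)-F(0)}{\beta/2}<\lambda_1<\frac1\tau<\frac{F(\beta)-F(\beta/2)}{\beta/2}\ .$$

Markov's inequality and (9) with $\rho=\pm\beta/2$ give, for large $n$ and all $y$,

$$\gamma_n^{0,y}(S_n\ge\lambda_1n)\le e^{-cn}\ ,\qquad \gamma_n^{\beta,y}(S_n\le\lambda_1n)\le e^{-cn}\ . \tag{10}$$

By (8), the same bounds hold for $\nu_0$ and $\nu_\beta$. By the Borel–Cantelli lemma, $S_n<\lambda_1n$ eventually holds $\pi_0$–almost everywhere, and $S_n>\lambda_1n$ eventually holds $\pi_\beta$–almost everywhere. So the two measures are singular. Since $\pi_0$ is the conditional law of $X_0$, we also get $\lambda\le\lambda_1<1/\tau$. □

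## 3 Error estimates

In this section $s=\log(1/H)$.

### 3.1 Cell approximation

**Theorem 3.1 (Sharp transition)** *Let $0<\eta<\tau$. Almost surely, the following holds as $H\to0$.*

(i) *Uniformly in $k\le(\tau-\eta)\log(1/H)$,*
$$\sum_i|\bar\mu_k^i-\mu_k^i|\longrightarrow0\ .$$

(ii) *There are sets of indices $I_H$, which do not depend on the observations, such that uniformly in $k\ge(\tau+\eta)\log(1/H)$,*
$$\sum_{i\in I_H}\bar\mu_k^i\longrightarrow1\ ,\qquad \sum_{i\in I_H}\mu_k^i\longrightarrow0\ .$$
*In the same range of $k$, the law of the phase under $\bar p_k(x)\,dx$ tends in total variation to the uniform law on $\mathbb T$.*

For an interval $J$ and $k\le\infty$, define

$$W_k(J)=\prod_{l=1}^k\max_{T^lJ}\psi_l\ ,\qquad W(J)=W_\infty(J)\ .$$

This quantity increases with $J$ and decreases with $k$. Its factors equal 1 as soon as $|T^lJ|\ge1$. The weight $\bar\mu_k^i$ is proportional to $\mu_0(B^i)\,W_k(B^i)$, which also defines $\bar\mu_\infty^i$.

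**Lemma 3.2** *Let $c_0e^{-s}\le|J|\le e^{-s}$ and $x\in J$. For all $k$,*

$$\min(1,c\,e^{S_k(x)-s})\le\min(1,|T^kJ|)\le C\,e^{S_k(x)-s}\ . \tag{11}$$

*Moreover, as $s\to\infty$, uniformly in $J$, $x$ and $k$:*

(a) *If $S_k(x)\le s-\sqrt s$, then $W_k(J)=(1+o(1))\,\Pi_k(x)$.*

(b) *If $S_k(x)\ge s+\sqrt s$, then $|T^kJ|\to\infty$ and $W_k(J)=W(J)$.*

(c) *If $S_k(x)\le s+\sqrt s$, then $W_k(J)=e^{o(s)}\,\Pi_k(x)$.*

(d) *If $S_k(x)\ge s-\sqrt s$, then $W_k(J)=e^{o(s)}\,W(J)$.*

**Proof** By (5), $(T^k)'$ is comparable to $e^{S_k(x)}$ on the real interval $T^{-k}[T^kx-1,T^kx+1]$. If $J$ lies in this interval, then $|T^kJ|$ is comparable to $e^{S_k(x)-s}$. Otherwise $|T^kJ|\ge1$ and $|J|\ge ce^{-S_k(x)}$. This proves (11).

We always have $0\le\log(W_k(J)/\Pi_k(x))\le K_k|T^kJ|$. In case (a), $k=O(s)$ and $|T^kJ|\le Ce^{-\sqrt s}$, so (R1) gives the claim. In case (b), the image of $J$ reaches length 1 at least $c\sqrt s$ steps before time $k$, and it keeps expanding.

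Only $O(\sqrt s)$ indices $l$ satisfy $|S_l(x)-s|\le\sqrt s$. For each of them, the factors of $W_k$ and $\Pi_k$ have logarithm $O(\sqrt{\log s})$. Together with (a) and (b), this gives (c) and (d). □

**Lemma 3.3 (Total weight)** *Let $J(x)\ni x$ be a measurable choice of intervals as in Lemma 3.2. Then*

$$\int_0^1W(J(x))\,dx=e^{-\beta s+o(s)}\ .$$

*The upper bound also holds for the shifted sequence $(\psi_{j+l})_{l\ge1}$, uniformly in $j=O(s)$.*

**Proof** The sets $E_n=\{|S_n-s|\le\sqrt s\}$ cover $\mathbb T$, and they are empty unless $n$ is of order $s$. On $E_n$, parts (c) and (d) of Lemma 3.2 give

$$W(J(x))=e^{-\beta s+o(s)}\ \Pi_n(x)\,e^{\beta S_n(x)}\ . \tag{12}$$

Since $Z_n(\beta)=e^{o(n)}$, the upper bound follows. For the shifted sequence, (R1) applies as before. By (6), the analogue of $Z_n(\beta)$ is at most $Z_{j+n}(\beta)/\min L_j^\beta=e^{o(s)}$, so the same argument works.

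The smaller sets $E_n'=\{|S_n-s|\le\chi_+\}$ also cover $\mathbb T$. Hence $\nu_\beta(E_n')\ge c/s$ for some $n$. By (8), $\gamma_n^{\beta,y}(E_n')\ge c/s$ for some $y$. A change of endpoint gives $\gamma_n^{\beta,y}(E_n)\ge e^{-o(s)}$ for every $y$. The lower bound now follows from (6) and (12). □

**Proof of Theorem 3.1** Let $B(x)$ be the cell containing $x$, and set

$$\bar f_k(x)=p_0(x)\,W_k(B(x))\ ,\qquad f_k(x)=p_0(x)\,\Pi_k(x)\ .$$

After normalization, these densities give $B^i$ the masses $\bar\mu_k^i$ and $\mu_k^i$. Both decrease with $k$, and

$$\int\bar f_\infty=e^{-\beta s+o(s)}\ ,\qquad \int f_k=e^{-\beta k/\tau+o(k)}\ . \tag{13}$$

(i) On $\{S_k\le s-\sqrt s\}$ we have $\bar f_k=(1+o(1))f_k$, by Lemma 3.2(a). Elsewhere $\bar f_k\le e^{o(s)}\bar f_\infty$, by Lemma 3.2(d). Since $\bar f_k\ge f_k$, we obtain

$$\int|\bar f_k-f_k|\le o(1)\int f_k+e^{-\beta s+o(s)}\ .$$

By (13), this is $o(\int f_k)$, uniformly in $k\le(\tau-\eta)s$.

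(ii) We may decrease $\eta$ so that $\lambda_1(\tau+\eta)<1$. Set $k_0=\lceil(\tau+\eta)s\rceil$ and $A_H=\{S_{k_0}\ge s+\sqrt s\}$. Let $I_H$ index the cells which meet $A_H$.

Let $k\ge k_0$. On $A_H$ we have $\bar f_k=\bar f_\infty$, by Lemma 3.2(b). On the complement, Lemma 3.2(c) gives

$$\bar f_\infty\le\bar f_k\le\bar f_{k_0}\le e^{o(s)}f_{k_0}\ .$$

By (13), the integral of the last term is $o(\int\bar f_\infty)$. Therefore, uniformly in $k\ge k_0$,

$$\sum_{i\in I_H}\bar\mu_k^i\longrightarrow1\ ,\qquad \sum_i|\bar\mu_k^i-\bar\mu_\infty^i|\longrightarrow0\ . \tag{14}$$

For $i\in I_H$, the length $|B_k^i|$ tends to infinity uniformly. The uniform law on $B_k^i$, taken modulo 1, is within $1/|B_k^i|$ of the uniform law on $\mathbb T$. This proves the assertion about the phase.

Finally, by (11), every point of such a cell $B^i$ satisfies $S_{k_0}\ge s-C\ge\lambda_1k_0$ for small $H$. The measure $\Pi_k\,dx$ satisfies (8) with $t=0$ and $n=k_0$. So (10) gives $\sum_{i\in I_H}\mu_k^i\le Ce^{-ck_0}$. □

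### 3.2 Particle approximation

**Proposition 3.4** *Let $\eta>0$. As $H\to0$, uniformly in $k\le(1/\lambda-\eta)\log(1/H)$,*

$$E\sum_i|a_k^i-\mu_k^i|\longrightarrow0\ .$$

**Proof** Let $P_x$ be the law of $(z_1,\dots,z_k)$ given $X_0=x$. The vectors $(\mu_k^i)$ and $(a_k^i)$ are the conditional laws of the index $i$ under the two joint laws $\int_{B^i}P_x\,\mu_0(dx)$ and $\mu_0(B^i)\,P_{x_0^i}$. The expected $L^1$ distance between conditional laws is at most twice the $L^1$ distance between the joint laws.

The $P_x$ are Gaussian with a common covariance, so

$$\|P_x-P_{x'}\|_1\le C\Big(\sum_{l\le k}|T^lx-T^lx'|^2\Big)^{1/2}\le C\,|T^kx-T^kx'|\ .$$

By (11), the expected error is at most $C\int\min(1,e^{S_k-s})\,d\mu_0$. This bound increases with $k$. At the largest allowed $k$, it tends to 0 by dominated convergence, since $S_n/n\to\lambda$ almost everywhere. □

Suppose now that $k/\log(1/H)$ tends to a limit in the nonempty interval $(\tau,1/\lambda)$. Then the cell containing the true state still has vanishing length, and the particle approximation is accurate. The cell approximation on the same mesh has the largest possible error.

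## 4 Long time limit

### 4.1 Limit distribution

We now use the uniform mesh with $M$ cells, so that $H=1/M$. The cell approximation of the conditional law of $X_0$ is

$$\bar\pi_k^M(dx)=M\sum_i\bar\mu_k^i\,\mathbf 1_{B^i}(x)\,dx\ .$$

If $k\to\infty$ with $k\le(\tau-\eta)\log M$, Theorem 3.1 shows that $\bar\pi_k^M\to\pi_0$ weakly.

**Theorem 4.1** *Almost surely, there is a set $\mathcal M\subset\mathbb N$ of density one with the following property. For every $\eta>0$ and every choice of times $(\tau+\eta)\log M\le k(M)\le\infty$,*

$$\bar\pi^M_{k(M)}\longrightarrow\pi_\beta\quad\text{weakly, as }M\to\infty\text{ in }\mathcal M\ .$$

In particular, along $\mathcal M$, both iterated limits in $k$ and $M$ exist, and they are mutually singular. We do not know whether the exceptional values of $M$ can be removed.

We first average over the position of the cell. For real $s$, define

$$J_s(x)=\big[x-\tfrac12e^{-s},\,x+\tfrac12e^{-s}\big]\ ,\qquad G_s(x)=W(J_s(x))\ ,\qquad m_s(f)=\int_0^1f\,G_s\,dx\ .$$

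The function $G_s$ is periodic in $x$ and nonincreasing in $s$. A superscript $(n)$ denotes the same objects built from $(\psi_{n+l})_{l\ge1}$, so that $W(J)=W_n(J)\,W^{(n)}(T^nJ)$.

If $n\le s/(2\chi_+)$, then $|T^nJ_s(x)|\le e^{-s/2}$. By (5), the two parts of this interval on either side of $T^nx$ have length $\frac12e^{S_n(x)-s}(1+o(1))$. Hence, for every $\varepsilon>0$ and all large $s$,

$$\Pi_n(x)\,G^{(n)}_{s-S_n(x)+\varepsilon}(T^nx)\ \le\ G_s(x)\ \le\ e^\varepsilon\,\Pi_n(x)\,G^{(n)}_{s-S_n(x)-\varepsilon}(T^nx)\ . \tag{15}$$

**Lemma 4.2 (Regular variation)** *Almost surely, for all $u\in\mathbb R$ and all continuous $f>0$ on $\mathbb T$,*

$$\lim_{s\to\infty}\frac{m_{s-u}(f)}{m_s(f)}=e^{\beta u}\ .$$

**Proof** Take $n=\lfloor s/(3\chi_+)\rfloor$. By (15) and (6),

$$m_{s-u}(f)\le e^\varepsilon\int L_n^\beta(y)\,\gamma_n^{\beta,y}(\varphi_y)\,dy\ ,\qquad \varphi_y(x)=f(x)\,e^{-\beta S_n(x)}\,G^{(n)}_{s-u-\varepsilon-S_n(x)}(y)\ .$$

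By monotonicity of $G^{(n)}$, Lemma 2.4 applies to $\varphi_y$ and

$$\varphi_y^*(x)=C_\varepsilon\,e^{\beta u}f(x)\,e^{-\beta S_n(x)}\,G^{(n)}_{s-2\varepsilon-S_n(x)}(y)\ ,\qquad C_\varepsilon=e^{\beta\varepsilon}\sup_{|x-x'|\le\varepsilon}\frac{f(x)}{f(x')}\ .$$

The lower bound in (15) gives

$$\int L_n^\beta(y)\,\gamma_n^{\beta,y}(\varphi_y^*)\,dy\le C_\varepsilon\,e^{\beta u}\,m_{s-3\varepsilon}(f)\ .$$

For the remainder term, we round $S_n(x)$ up to an integer $i$:

$$\max\varphi_y\le C\sum_{1\le i\le s/3+1}e^{-\beta i}\,G^{(n)}_{s-u-\varepsilon-i}(y)\ .$$

We have $L_n^\beta=e^{o(s)}$. So Lemma 3.3, in its shifted and unshifted forms, gives

$$e^{-cn}\int L_n^\beta(y)\,\max\varphi_y\,dy\le e^{-cn-\beta s+o(s)}=o\big(m_{s-3\varepsilon}(f)\big)\ .$$

Thus $\limsup\, m_{s-u}(f)/m_{s-3\varepsilon}(f)\le e^\varepsilon C_\varepsilon e^{\beta u}$, for every $u$ and $\varepsilon$.

Replace $(s,u)$ by $(s+3\varepsilon,u+3\varepsilon)$, and let $\varepsilon\to0$. Since $C_\varepsilon\to1$, this gives $\limsup\, m_{s-u}(f)/m_s(f)\le e^{\beta u}$. The same inequality for $-u$ gives the lower bound. □

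**Lemma 4.3** *Almost surely, the probabilities $Q_s=m_s/m_s(1)$ converge weakly to $\nu_\beta$ as $s\to\infty$.*

**Proof** Fix $n$. The observations shifted by $n$ come from a model which satisfies Hypothesis 2.1, with initial state $X_n \bmod 1$. By Lemma 4.2 and linearity, for every continuous $g$ and every $u$,

$$m^{(n)}_{s-u}(g)=e^{\beta u}\,m^{(n)}_s(g)+o\big(m_s^{(n)}(1)\big)\ . \tag{16}$$

Multiply (15) by a continuous $f\ge0$, integrate, and change variables to $y=T^nx$. Take a continuous partition of unity in $y$ so fine that, on each support, $S_n$ is within $\varepsilon$ of a constant along each inverse branch. By monotonicity, we may replace $S_n$ by that constant in the subscript of $G^{(n)}$, at the cost of a further $\pm\varepsilon$. Apply (16) to each of the finitely many terms, and let $\varepsilon\to0$. We obtain

$$m_s(f)=\int L_n^\beta(y)\,\gamma_n^{\beta,y}(f)\ m_s^{(n)}(dy)+o\big(m_s^{(n)}(1)\big)\ .$$

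The choice $f=1$ shows that $m_s(1)$ and $m_s^{(n)}(1)$ are of the same order. The integral on the right does not change when $f$ is replaced by $x\mapsto\gamma_n^{\beta,T^nx}(f)$. Hence every limit point of $Q_s$ satisfies (8) with $t=\beta$. By uniqueness, it equals $\nu_\beta$. □

**Proof of Theorem 4.1** By (14), it is enough to treat $k=\infty$. For continuous $f>0$, set $\Sigma_M(f)=\int f(x)\,W(B(x))\,dx$. By continuity of $p_0$,

$$\bar\pi_\infty^M(f)=(1+o(1))\ \Sigma_M(fp_0)\,/\,\Sigma_M(p_0)\ .$$

Fix $0<\varepsilon<1/10$. Let $\theta\ge0$ be a smooth 1–periodic function with mean 1, supported within distance $\varepsilon$ of $\frac12+\mathbb Z$. Consider the window $N\le M\le(1+\varepsilon)N$, and put $s=\log N$.

If $\theta(Mx)\ne0$, then $x$ is within $\varepsilon/M$ of the center of its cell, so that $J_{s+4\varepsilon}(x)\subset B(x)\subset J_{s-4\varepsilon}(x)$. Since $\theta(M\cdot)$ has mean 1 on each cell,

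$$(1-o(1))\ m_{s+4\varepsilon}\big(f\,\theta(M\cdot)\big)\le\Sigma_M(f)\le(1+o(1))\ m_{s-4\varepsilon}\big(f\,\theta(M\cdot)\big)\ . \tag{17}$$

We remove the factor $\theta(M\cdot)$ by the argument of Wiener's lemma. Let $Q=Q_{s\pm4\varepsilon}$, and let $j\neq0$ be an integer. Summing a geometric series, we see that the average over the window of $|Q(f\,e^{2\pi\mathrm ijM\cdot})|^2$ is at most

$$C\iint\min\Big(1,\ \frac1{\varepsilon N\,\mathrm{dist}(j(x-x'),\mathbb Z)}\Big)\,Q(dx)\,Q(dx')\ .$$

This tends to 0 as $N\to\infty$, because $Q\to\nu_\beta$ and $\nu_\beta$ has no atoms. The Fourier series of $\theta$ converges absolutely. Hence $Q(f\,\theta(M\cdot))=\nu_\beta(f)+o(1)$ for all but $o(N)$ values of $M$ in the window.

By Lemma 4.2, $m_{s-4\varepsilon}(1)/m_{s+4\varepsilon}(1)\to e^{8\beta\varepsilon}$. Applying (17) to $fp_0$ and to $p_0$, we find that

$$\big|\log\bar\pi_\infty^M(f)-\log\pi_\beta(f)\big|\le9\beta\varepsilon$$

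outside a set of integers $M$ of density zero. A diagonal argument, over $\varepsilon\to0$ and over a countable dense family of functions $f$, produces the set $\mathcal M$. □

### 4.2 Small noise asymptotics

**Proposition 4.4** *Suppose that $R=rI$ and that $h$ is a $C^2$ embedding of $\mathbb T$. As $r\downarrow0$, we have $F(t)\to(t-1)\lambda-\frac12$ for every $t$. Consequently*

$$\beta\longrightarrow1+\frac1{2\lambda}\ ,\qquad \tau\longrightarrow\frac1\lambda\ .$$

**Proof** Write $v_l=\sqrt r\,\zeta_l$. In this proof, constants do not depend on $r$, the symbol $\epsilon_r$ denotes quantities which tend to 0 with $r$, and $n$ is large for fixed $r$.

The variable $-\log\psi_l(X_l)$ lies in $[0,\frac12|\zeta_l|^2]$. As $r\downarrow0$, it tends to half the square of the component of $\zeta_l$ tangent to the curve $h(\mathbb T)$. So its stationary mean $\alpha$ tends to $\frac12$.

Take $y=X_n \bmod 1$. The preimage $X_0$ contributes

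$$w_n^t(X_0)=e^{n[(t-1)\lambda-\alpha]+o(n)}$$

to $L_n^t(y)$. This gives the lower bound for $F(t)$.

For the upper bound, the preimages with $\Pi_n(x)\le e^{-C_0n}$ contribute at most $D^ne^{|t-1|\chi_+n-C_0n}$, which is negligible for a large fixed $C_0$. Let $x$ be any other preimage, and let $d_l$ be the distance in $\mathbb T$ between $T^lx$ and $X_l$. We have

$$-\log\psi_l(T^lx)\ge\frac{|z_l-h(T^lx)|^2}{2r}-\frac{|\zeta_l|^2}2\ .$$

Since $h$ is an embedding, it follows that $\sum_{l\le n}d_l^2\le Crn$. In particular $|S_n(x)-S_n(X_0)|\le\epsilon_rn$.

Fix $\delta>0$ such that $T$ multiplies distances in $\mathbb T$ up to $2\delta$ by at least $e^\chi$. Call $l$ *distant* if $d_l>\delta$. There are at most $Crn$ distant times. At any other time, $x_l$ is the only preimage of $x_{l+1}$ within distance $\delta$ of $X_l$. So $x$ is determined by its distant times and by the branches chosen at those times. There are therefore at most $e^{\epsilon_rn}$ such points $x$.

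It remains to bound the differences $\log\psi_l(T^lx)-\log\psi_l(X_l)$. If $[l,\,l+\chi^{-1}\log(1/r)]$ contains no distant time, then $d_l\le Cr$, and the difference is at most $C\sqrt r\,|\zeta_l|$. There are at most $Cnr\log(1/r)$ other times. At each of them the difference is at most $\frac12|\zeta_l|^2$, and by the Cauchy–Schwarz inequality these terms add up to at most $\epsilon_rn$.

Thus $w_n^t(x)\le e^{\epsilon_rn}\,w_n^t(X_0)$, and summing over $x$ gives the upper bound. The limits of $\beta$ and $\tau$ follow, since $F$ is increasing. □
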